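# SEMI-DEFINITE CONSTRAINTS AS DIFFERENCES OF SECOND-ORDER CONE PROGRAMS OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex optimization, a positive semi-definite constraint of order $n\ge3$ cannot in general be replaced by finitely many constraints of order two. We show that DC (difference of convex) programming admits an exact replacement of polynomial size. For every $\beta$ larger than the exponent $\omega$ of matrix multiplication, the distance to the cone of positive semi-definite $n\times n$ matrices is the difference of the optimal values of two second-order cone programs of size $O(n^{1+\beta})$. So is the nuclear norm, and each eigenvalue has such a representation of polynomial size. Conversely, every such representation of the distance or of the nuclear norm needs at least $\lfloor n/3\rfloor^3$ blocks of order two, however many linear inequalities it uses. The optimal exponent for these two functions therefore lies between $3$ and $1+\omega<3.38$. We apply the upper bound to DC programs with a Lipschitz objective and a bounded feasible set given by a linear matrix inequality.

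**Keywords** Differences of convex functions · Semi-definite constraints · Second-order cone representations · Eigenvalues · Virtual extension complexity · Lower bounds

**Mathematics Subject Classification (2020)** 90C22 · 90C26 · 14P10 · 68Q17

## 1 Introduction

The subject of this paper is the class of *DC programs with positive semi-definite constraints*

$$\begin{cases}\text{minimize }\ \vartheta(x)-\theta(x)\ \text{ subject to}\\ F(x):=F_0+\sum_{i=1}^m x_iF_i\succeq0,\end{cases}\tag{1.1}$$

where $\vartheta,\theta\colon\mathbb R^m\to\mathbb R$ are convex and the $F_i$ are symmetric $n\times n$ matrices. Dinh, Mordukhovich and Nghia [7] treat (1.1) as a DC program with infinitely many scalar constraints. Under a closedness qualification condition, they characterize its global solutions by means of positive semi-definite multipliers of order $n$.

Their model combines a matrix inequality with the freedom to subtract a convex function. We ask whether the order $n$ of the inequality still matters when that freedom is available, and what it costs to reduce the order.

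Without subtraction the order cannot be reduced. Fawzi [8] proved that the positive semi-definite cone of order three has no lifted description by $2\times2$ blocks, that is, by second-order cone constraints. Averkov [1] proved that the cone of order $n$ needs a block of order $n$. Even approximation within a constant factor needs superpolynomially many blocks of bounded order [15].

Write $A_+$ and $A_-$ for the positive and negative parts of a symmetric matrix $A$, so that $A\succeq0$ means $\operatorname{tr}A_-\le0$. Fix $\beta>\omega$. We prove the following.

- **Upper bounds** (Section 4). Each of the functions $\operatorname{tr}A_-$, $\operatorname{tr}|A|$ and $\|A_-\|_F$ equals $g-h$ on the whole matrix space, where $g$ and $h$ are convex value functions of second-order cone programs of size $O(n^{1+\beta})$. Size $O(n^{2+\beta})$ suffices for the largest eigenvalue, and $O(n^{4+\beta})$ for any eigenvalue.
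- **Lower bound** (Section 5). Every such representation of one of the first three functions has at least $\lfloor n/3\rfloor^3$ blocks of order two. The exponent in the upper bound is thus optimal if $\omega=2$.
- **DC programs** (Section 6). If (1.1) has a Lipschitz objective and a nonempty bounded feasible set, its constraint can be absorbed into the objective by means of two programs of size $O(n^{1+\beta})$. The variables and the local and global minimizers are unchanged.

The closest earlier work concerns polytopes. Hertrich and Loho [10] introduced *virtual extension complexity*, which measures how compactly linear optimization over a polytope can be written as a difference of two linear programs, and asked for lower bounds. See [2, 18] for constructions. We study the second-order cone analogue. We know of no earlier polynomial upper bound for the above functions, and of no earlier lower bound in this model that is superlinear in the dimension for an explicit convex body. Our lower bound uses curvature and says nothing about polytopes.

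Several ingredients have precedents. Tarasov and Vyalyi [16] encode arithmetic circuits by small semi-definite blocks. Our treatment of feedback in Section 3 is akin to Mangasarian's solution of certain complementarity problems by one linear program [11]. Section 4 uses the smoothing $(A^2+\tau^2I)^{1/2}$ known from semi-definite complementarity [6], and skips uneventful ranges of $\tau$ in the spirit of Vavasis and Ye [17]. The lower bound starts from the factorization theorem of Gouveia, Parrilo and Thomas [9], in a form close to that of Scheiderer [13, 14]. Its conclusion recalls Miller's cubic bound for strongly stable matrix multiplication [12], which concerns a different model.

Section 2 fixes the terminology. Section 3 converts a class of exact computations into pairs of conic programs. Sections 4 and 5 establish the upper and lower bounds, and Section 6 returns to (1.1).

## 2 Basic Definitions and Preliminaries

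Let $\mathbb S^n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for the eigenvalues. Put $|A|:=(A^2)^{1/2}$ and $A_\pm:=(|A|\pm A)/2$. Then $\operatorname{tr}|A|$ is the nuclear norm, and $\|A_-\|_F$ is the distance to the positive semi-definite cone.

**Definition 2.1 (representations and their size).** A *conic system* in variables $w$ consists of linear equations and an inequality $B(w)\succeq0$, where $B$ is affine, symmetric and block diagonal with blocks of order one or two. Its *size* is the number of blocks. A set is *representable* if it is a linear image of the solution set of a conic system. A function $g\colon\mathbb R^d\to\mathbb R$ is *representable* if

$$g(x)=\min\{\ell(x,w)\mid (x,w)\text{ solves a given conic system}\},$$

where $\ell$ is affine and the minimum is attained for every $x$. A *DC representation* of $f$ is an identity $f=g-h$ on $\mathbb R^d$ with $g,h$ representable. Its size is the sum of the two sizes.

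Representable functions are convex and semialgebraic. We need the following form of conic duality, which comes from facial reduction [4].

**Proposition 2.2 (duality on the solution set).** *If an affine function $\ell$ has a finite infimum $\ell_0$ on the solution set of a conic system, then $\ell-\ell_0=\langle Z,B\rangle$ on that set for some block diagonal $Z\succeq0$.*

**Proof.** Take the smallest face of the cone of positive semi-definite block diagonal matrices that contains all feasible values of $B$. Slater's condition holds relative to this face. The face is a product of full blocks, rays and zero cones, so it is self-dual in its span. Ordinary conic duality provides $Z$. △

The identity in Proposition 2.2 is a finite system of linear equations in $Z$ and the coefficients of $\ell-\ell_0$. Consequently, a nonempty compact convex set is representable if and only if its support function is, with the same numbers of blocks of each order.

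Recall that $2\le\omega<2.38$. Throughout, we fix $\omega<\beta'<\beta$, and constants in $O(\cdot)$ may depend on these choices. There is an identity

$$XY=\sum_{k=1}^{\mu}a_k(X)\,b_k(Y)\,\Gamma_k,\qquad n^2\le\mu=O(n^{\beta'}),\tag{2.1}$$

for real $n\times n$ matrices, with linear forms $a_k,b_k$ and constant matrices $\Gamma_k$ [5, Chapter 15]. It can be taken from a tensor power of one fixed identity. Hence there is $1\le\Lambda\le n^{O(1)}$ such that

$$|a_k(X)|\le\Lambda\|X\|,\qquad |b_k(X)|\le\Lambda\|X\|,\qquad\sum_k\|\Gamma_k\|\le\Lambda.\tag{2.2}$$

## 3 Networks with Feedback and DC Representations

We use two *gates*, both convex, Lipschitz and positively homogeneous on $\mathbb R^2$. The first is $\sqrt{u^2+v^2}$. The second is

$$q(u,v):=\min\Big\{r+2|u-u'|+|v-v'|\ \Big|\ \begin{pmatrix}r&u'\\u'&v'\end{pmatrix}\succeq0\Big\}.$$

The epigraph of either gate is described by one block of order two and at most four linear inequalities.

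If $v>0$ and $|u|\le v$, then $q(u,v)=u^2/v$. Indeed, with $s=u/v$ every feasible triple satisfies $r\ge2su'-s^2v'$. The objective is therefore at least $2su-s^2v=u^2/v$, and this value is attained at $(u',v')=(u,v)$. Thus, for $\delta,\tau>0$,

$$q(\delta u,\delta^2\tau)=u^2/\tau\quad\text{whenever }|u|\le\delta\tau.\tag{3.1}$$

The left-hand side of (3.1) is globally $2\delta$-Lipschitz in $u$.

**Definition 3.1 (networks).** A *network with $N$ gates* and input $x\in\mathbb R^d$ is a system $z=\varphi(x,z)$, $z\in\mathbb R^N$, in which each $\varphi_k$ is a gate composed with a linear map. We require

$$|\varphi(x,z)-\varphi(x,z')|\le L|z-z'|\quad\text{componentwise, for all }x,z,z',$$

where $L$ is a nonnegative matrix of spectral radius less than $1/2$.

The map $\varphi(x,\cdot)$ is a contraction in a weighted maximum norm. The system therefore has a unique solution $z(x)$, which is Lipschitz and positively homogeneous. We say that the network *computes* every linear function of $(x,z(x))$.

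Networks can be composed, and their numbers of gates add, because the resulting matrix $L$ is block triangular. The first gate provides absolute values, maxima, minima and Euclidean norms.

**Theorem 3.2 (from networks to pairs of conic programs).** *Let $\Psi$ be a map computed by a network with $N$ gates, and let $\phi$ be a Lipschitz function representable with size $s$. Then $\phi\circ\Psi$ has a DC representation of size at most $10N+s$. If $\phi$ is linear, the two programs can be given the same strictly feasible conic system, without equations.*

**Proof.** Put $c^\top:=\mathbf 1^\top(I-2L)^{-1}\ge0$. Take any $z$ with $\sigma:=z-\varphi(x,z)\ge0$, and let $\Delta:=z-z(x)$. Then $|\Delta-\sigma|\le L|\Delta|$. This gives both $\Delta\ge\sigma-L|\Delta|$ and $\sigma\ge|\Delta|-L|\Delta|$. Hence $\Delta\ge(I-2L)|\Delta|$, and

$$\langle c,z\rangle-\langle c,z(x)\rangle\ge\|z-z(x)\|_1.\tag{3.2}$$

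Write $\Psi(x)=T(x,z(x))$ with $T$ linear. Let $\kappa>0$ be a Lipschitz constant of $\phi\circ T$ in $z$ for the $\ell_1$-norm. By (3.2), both minima

$$h(x):=\min_{z\ge\varphi(x,z)}\kappa\langle c,z\rangle,\qquad g(x):=\min_{z\ge\varphi(x,z)}\big\{\kappa\langle c,z\rangle+\phi(T(x,z))\big\}$$

are attained at $z(x)$. Thus $g-h=\phi\circ\Psi$. The constraint $z\ge\varphi(x,z)$ lifts to a conic system of size at most $5N$. A strictly feasible point is obtained by solving $z=\varphi(x,z)+\mathbf 1$ and slightly increasing the optimal $r$ and $v'$ in each gate $q$. △

A network cannot multiply arbitrary numbers, since it computes only Lipschitz maps. It can, however, multiply bounded ratios. For $\tau>0$, we say that a matrix $X$ is *available at scale $\tau$* if $\tau$ and $\tau X$ have been computed. Scalars are treated as multiples of $I$.

**Lemma 3.3 (exact matrix arithmetic at one scale).**

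**(i)** *For every constant $C_0$, there is a network with $2\mu$ gates that maps $(\tau,\tau X,\tau Y)$ to $\tau XY$ whenever $\tau>0$ and $\|X\|,\|Y\|\le C_0$.*

**(ii)** *There is a network with $O(\mu\log n)$ gates that maps $(\tau,\tau T)$ to $\tau T^{-1/2}$ and $\tau T^{1/2}$ whenever $\tau>0$, $T\in\mathbb S^n$ and $\frac14I\preceq T\preceq2I$.*

**Proof.** For (i), take $\delta=2\Lambda C_0$ and the gates

$$z_k^\pm=q\big(\delta[a_k(\tau X)\pm b_k(\tau Y)],\ \delta^2\tau\big).$$

By (2.1), (2.2) and (3.1), we have $\tau XY=\frac14\sum_k(z_k^+-z_k^-)\Gamma_k$.

For (ii), put $\varepsilon:=1/(20\Lambda^3)$. Truncating the Taylor series of $t^{-1/2}$ at $9/8$ gives a polynomial $p$ of degree $O(\log n)$ with $p>0$ and $|tp(t)^2-1|\le\varepsilon$ on $[1/4,2]$. Use (i) to make $p(T)$ and $E:=Tp(T)^2-I$ available. The matrices

$$V:=(I+E)^{-1}-I,\qquad W:=(I+E)^{-1/2}-I$$

have norm at most $2\varepsilon$ and satisfy

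$$V=-E-EV,\qquad W=\tfrac12(V-W^2).\tag{3.3}$$

Implement these equations one after the other. In each, use the network from (i) with $C_0=2\varepsilon$, and feed the right-hand side back as the unknown factor. By (2.2), the row sums of the corresponding diagonal block of $L$ are at most

$$2\delta\cdot2\Lambda\cdot\Lambda/2=8\varepsilon\Lambda^3<1/2.$$

So we obtain a network. The matrices in (3.3) yield a solution of its equations, which must be the unique one. Finally, $T^{-1/2}=p(T)(I+W)$ and $T^{1/2}=T\,T^{-1/2}$. △

Two observations will be used below. First, zero inputs give zero outputs. Second, anything computed from $(\tau,\tau X)$ with $X$ bounded has norm at most a constant times $\tau$. This remains true when the network in (ii) is applied outside its stated range. The number of gates in (i) does not depend on $C_0$, so we always choose $C_0$ large enough to make every product exact.

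## 4 Representations of Polynomial Size

The obstacle to computing $|A|$ exactly is that the eigenvalues of $A$ may have arbitrarily different magnitudes. We pass through these magnitudes in decreasing order. For $\tau>0$, put

$$R:=(A^2+\tau^2I)^{1/2},\qquad S:=AR^{-1},\qquad C:=\tau R^{-1},$$

so that $S^2+C^2=I$. The *state at $\tau$* is $(\tau,\tau S,\tau C,R)$. The *state at $0$* is $(0,0,0,|A|)$.

For $\rho\in[0,1]$, let $M:=(\rho^2I+(1-\rho^2)S^2)^{1/2}$. With primes denoting the quantities at $\tau'=\rho\tau$, we have

$$R'=RM=R-\tau(1-\rho^2)C(I+M)^{-1}.\tag{4.1}$$

If $\rho>0$, we also have $S'=SM^{-1}$ and $C'=\rho CM^{-1}$. The next lemma allows $\rho$ to be arbitrarily small at no extra cost.

**Lemma 4.1 (change of scale).** *There is a network with $O(\mu\log n)$ gates that takes the state at $\tau>0$, together with $\tau\rho$ and $\tau P$, and returns the state at $\rho\tau$ in each of the following cases:*

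**(a)** *$\rho=1$, and $P$ is any matrix whose norm is at most a prescribed constant;*

**(b)** *$\rho\in[0,1]$, and $P$ is an orthogonal projector commuting with $A$ such that $\|PS\|\le\rho$ and $M^2\succeq\frac14I$ on $\ker P$.*

*When $\tau=0$ and the two additional inputs vanish, the network leaves the state unchanged.*

**Proof.** Suppose first that $\rho>0$, and define

$$G:=\rho^2I+(1-\rho^2)(S^2+P),\qquad U:=PS/\rho,\qquad H:=I+(1-\rho^2)U^2.$$

In case (b), we have $\frac14I\preceq G\preceq2I$, $\|U\|\le1$ and $I\preceq H\preceq2I$. In case (a), $U$ is bounded and $G=H=I$.

Compute $G^{\pm1/2}$ at scale $\tau$. Since $\tau'U=\tau PS$ and $\tau'\rho^2=\tau\rho^3$, both $U$ and $\rho^2$ become available at scale $\tau'$. Compute $H^{\pm1/2}$ and $UH^{-1/2}$ at that scale. The same outputs make $\rho H^{\pm1/2}$ and $\rho UH^{-1/2}$ available at scale $\tau$. Now compute, at scale $\tau$,

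$$\begin{aligned}M&=(I-P)G^{1/2}+P(\rho H^{1/2}),\\ \rho S'&=\rho(I-P)SG^{-1/2}+\rho UH^{-1/2},\\ \rho C'&=\rho^2(I-P)CG^{-1/2}+PC(\rho H^{-1/2}).\end{aligned}\tag{4.2}$$

These identities hold in case (b) because $M^2=G$ on $\ker P$ and $M^2=\rho^2H$ on the range of $P$. In case (a) they reduce to $M=I$, $S'=S$ and $C'=C$, whatever $P$ is. We have thus obtained $\tau'S'$ and $\tau'C'$. Since $I\preceq I+M\preceq2I$, formula (4.1) and Lemma 3.3 give $R'$.

If $\rho=0$ in case (b), then $PS=0$. All inputs of the part working at scale $\tau'$ vanish, and so do its outputs. The right-hand sides of (4.2) become $|S|=M$, $0$ and $0$, and (4.1) gives $R'=|A|$.

Finally, $R$ enters only through the subtraction in (4.1). This proves the assertion for $\tau=0$. △

**Theorem 4.2 (exact computation of the matrix absolute value).** *The map $A\mapsto|A|$ on $\mathbb S^n$ is computed by a network with $O(n\mu\log n)=O(n^{1+\beta})$ gates.*

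**Proof.** Start with $\tau=\|A\|_F$. Lemma 3.3, applied to $I+(A/\tau)^2$, gives the state at $\tau$. The case $A=0$ is covered by homogeneity. We then perform $342n$ identical rounds, each consisting of two steps.

*Long step.* Put $\eta(\tau):=\|SC\|_F$ and $J:=S^2-C^2$, so that $J^2=I-4S^2C^2$. At scale $\tau$, compute

$$P:=\tfrac12\big(I-J(J^2)^{-1/2}\big),\qquad\rho:=\min\big\{1,\ \max\{\|PS\|_F,\ 8\eta(\tau)-1\}\big\},$$

where $(J^2)^{-1/2}$ stands for the output of the network in Lemma 3.3(ii).

If $\eta(\tau)>1/4$, that output may be incorrect. But then $\rho=1$, and case (a) of Lemma 4.1 applies. If $\eta(\tau)\le1/4$, then $J^2\succeq\frac34I$, and $P$ is exactly the spectral projector of $S^2$ for the eigenvalues below $1/2$. Here $\|PS\|\le\rho$, and $M^2\succeq\frac12I$ on $\ker P$, so case (b) applies. In either case we obtain the state at $\tau'=\rho\tau$.

*Short step.* Apply Lemma 4.1(b) with $\rho=1/2$ and $P=0$ to pass from $\tau'$ to $\tau'/2$.

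It remains to show that the scale reaches zero. Let $\sigma_i:=|\lambda_i(A)|$, so that

$$\eta(\tau)^2=\sum_i\frac{\sigma_i^2\tau^2}{(\sigma_i^2+\tau^2)^2}.$$

We claim that every round with $\tau'>0$ satisfies

$$\eta(\tau)^2+\eta(\tau')^2\ge1/64.\tag{4.3}$$

Suppose that $\eta(\tau)<1/8$. Let $s_i,c_i$ be the eigenvalues of $|S|$ and $C$, and let $\mathcal I$ index those on the range of $P$. For $i\in\mathcal I$ we have $c_i^2\ge1/2$. Hence $\|PS\|_F^2\le2\eta(\tau)^2<1$, and $\rho^2=\sum_{i\in\mathcal I}s_i^2$. The numbers $\xi_i:=\sigma_i/\tau'=s_i/(c_i\rho)$ therefore satisfy $1\le\sum_{i\in\mathcal I}\xi_i^2\le2$. It follows that

$$\eta(\tau')^2\ge\sum_{i\in\mathcal I}\frac{\xi_i^2}{(1+\xi_i^2)^2}\ge\frac19,$$

which proves (4.3).

On the other hand, let $(\tau_k)$ be a positive sequence with $\tau_{k+1}\le\tau_k/2$. Then

$$\sum_k\eta(\tau_k)^2\le\sum_{i:\,\sigma_i>0}\ \sum_k\min\{\sigma_i/\tau_k,\ \tau_k/\sigma_i\}^2\le\frac{8n}3.$$

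This applies to the values of $\tau$ in successive rounds, and also to those of $\tau'$. By (4.3), at most $64\cdot16n/3<342n$ rounds have $\tau'>0$. The final state is therefore $(0,0,0,|A|)$. △

**Theorem 4.3 (exact computation of eigenvalues).** *On $\mathbb S^n$, the function $\lambda_1$ is computed by a network with $O(n^{2+\beta})$ gates, and the map $\lambda=(\lambda_1,\dots,\lambda_n)$ by one with $O(n^{4+\beta})$ gates.*

**Proof.** Put $A_0:=A+\|A\|_FI\succeq0$ and

$$t_k:=q(\|A_k\|_F,\operatorname{tr}A_k),\qquad A_{k+1}:=(A_k-t_kI)_+.$$

If $A_k\ne0$, then $t_k=\operatorname{tr}A_k^2/\operatorname{tr}A_k$ lies between the smallest positive eigenvalue of $A_k$ and the largest one. Thus the rank drops, and $\lambda_1(A_{k+1})=\lambda_1(A_k)-t_k$. If $A_k=0$, then $t_k=0$. Hence $A_n=0$ and $\lambda_1(A)=\sum_{k<n}t_k-\|A\|_F$. This uses Theorem 4.2 $n$ times.

For the second assertion, let $\Sigma_k:=\lambda_1+\dots+\lambda_k$ and $\Sigma_0:=0$. For $0<k<n$ and all real $t$,

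$$\Sigma_k\le kt+\operatorname{tr}(A-tI)_+,\tag{4.4}$$

with equality when $t\in[\lambda_{k+1},\lambda_k]$. We maintain upper bounds $u_k\ge\Sigma_k$, starting from $u_0=0$, $u_n=\operatorname{tr}A$ and $u_k=\operatorname{tr}A_+$ for $0<k<n$. In one pass, form all the numbers $t_{ij}:=(u_j-u_i)/(j-i)$ with $i<j$. For $0<k<n$, replace $u_k$ by the minimum of $u_k$ and the right-hand sides of (4.4) at these numbers.

Call $k$ *exact* if $u_k=\Sigma_k$. If some index is not exact, there are consecutive exact indices $i,j$ with $j-i\ge2$. Then $t_{ij}$ is the mean of $\lambda_{i+1},\dots,\lambda_j$, so it lies in $[\lambda_{k+1},\lambda_k]$ for some $i<k<j$. This $k$ becomes exact. After $n-1$ passes all $\Sigma_k$ are known. We have used Theorem 4.2 $O(n^3)$ times, together with $O(n^4)$ further gates. △

**Corollary 4.4 (DC representations of spectral functions).** *The following functions on $\mathbb S^n$ have DC representations of the indicated sizes:*

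**(i)** *$\operatorname{tr}A_-$, $\operatorname{tr}|A|$, $\|A_-\|_F$ and each entry of $A_+$, of size $O(n^{1+\beta})$;*

**(ii)** *$\lambda_1$, of size $O(n^{2+\beta})$;*

**(iii)** *$\phi\circ\lambda$, of size $s+O(n^{4+\beta})$, whenever $\phi$ is Lipschitz and representable with size $s$. This covers each eigenvalue.*

**Proof.** Combine Theorems 3.2, 4.2 and 4.3. △

## 5 A Cubic Lower Bound

We show that a DC representation needs about $n^2$ blocks for each of about $n$ eigenvalue magnitudes, and that no block can serve two magnitudes. The first step describes the contribution of one block to the second and third derivatives.

**Lemma 5.1 (derivatives of representable functions).** *Let $g\colon\mathbb R^d\to\mathbb R$ be representable with $N$ blocks of order two and any number of blocks of order one. There are finitely many open semialgebraic sets with dense union such that on each of them $g$ is smooth and*

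$$D^2g(\xi,\xi)=\sum_kw_k\,du_k(\xi)^2,\tag{5.1}$$

$$D^3g(\zeta,\xi,\xi)=\sum_kw_k\big[dv_k(\zeta)\,du_k(\xi)^2+2\,dv_k(\xi)\,du_k(\xi)\,du_k(\zeta)\big].\tag{5.2}$$

*The sums have at most $N$ terms, and $w_k>0$, $u_k$ and $e^{v_k}$ are smooth semialgebraic functions on the set in question.*

**Proof.** For a differentiability point $y$ of $g$, put

$$K(x,y):=g(x)-g(y)-Dg(y)(x-y).$$

The affine function $\ell(x,w)-g(y)-Dg(y)(x-y)$ has minimum zero on the solution set of the conic system. Let $Z(y)$ be a multiplier from Proposition 2.2, and let $X(x)$ be the value of $B$ at a minimizer defining $g(x)$. Both can be chosen semialgebraically. Then

$$K(x,y)=\sum_k\langle X_k(x),Z_k(y)\rangle,$$

where the sum runs over the blocks. Each term is nonnegative and therefore vanishes for $x=y$.

Pass to an open cell on which $g$ and all entries of $X,Z$ are smooth and these entries have constant signs. Restrict $x,y$ to this cell. A block of order one contributes zero, since one of its two factors vanishes identically. A block of order two contributes zero unless $X_k$ and $Z_k$ both have rank one and $(X_k)_{11}>0$. In the remaining case, orthogonality gives

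$$X_k=a\begin{pmatrix}1&u\\u&u^2\end{pmatrix},\qquad Z_k=b\begin{pmatrix}u^2&-u\\-u&1\end{pmatrix},\qquad a,b>0.$$

The contribution is then $K_k(x,y)=a(x)b(y)(u(x)-u(y))^2$. Put $w:=2ab$ and $v:=\log(b/a)$. Differentiating twice in $x$ at $x=y$ gives (5.1).

Let subscripts denote directional derivatives. At $x=y$ we have

$$\begin{aligned}\partial_y^\xi\partial_x^\zeta\partial_x^\xi K_k&=2ab_\xi u_\zeta u_\xi-2bu_\xi(a_\zeta u_\xi+a_\xi u_\zeta+au_{\zeta\xi}),\\ \partial_x^\xi\partial_y^\zeta\partial_y^\xi K_k&=2ba_\xi u_\zeta u_\xi-2au_\xi(b_\zeta u_\xi+b_\xi u_\zeta+bu_{\zeta\xi}).\end{aligned}$$

The same derivatives of $K$ equal $0$ and $-D^3g(\zeta,\xi,\xi)$, respectively. Subtracting and summing over $k$ gives (5.2). △

**Theorem 5.2 (cubic lower bound).** *Every DC representation of $\operatorname{tr}A_-$, of $\operatorname{tr}|A|$ or of $\|A_-\|_F$ on $\mathbb S^n$ has at least $\lfloor n/3\rfloor^3$ blocks of order two.*

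**Proof.** Since $\operatorname{tr}|A|=\operatorname{tr}A+2\operatorname{tr}A_-$, it suffices to consider $f(A)=\operatorname{tr}A_-$ and $f(A)=\|A_-\|_F$. We use the same letter $f$ for matrices of any order. By restriction to a subspace we may assume $n=3r$, $r\ge1$. Let $f=g-h$ be a DC representation with $N$ blocks of order two.

*Step 1: a family with $r+1$ scales.* Let $E\subset\mathbb S^{3r}$ be the subspace of matrices whose upper left $r\times r$ block is diagonal, and restrict $f,g,h$ to $E$. For $t_1,\dots,t_r,s>0$, $z_j\in\mathbb R^{2r}$ and $Y\in\mathbb S^{2r}$, define

$$\chi:=\sum_{j=1}^rt_j\begin{pmatrix}e_j\\z_j\end{pmatrix}\begin{pmatrix}e_j\\z_j\end{pmatrix}^{\!\top}+s\begin{pmatrix}0&0\\0&Y\end{pmatrix},$$

where $e_j$ are the unit vectors of $\mathbb R^r$. The map $\chi$ is a submersion into $E$. We identify $\mathbb S^{2r}$ with the lower right block.

Let $(z,Y)$ range over a nonempty bounded open semialgebraic set $\Omega$. If $f=\operatorname{tr}A_-$, we require $Y$ to have $r$ positive and $r$ negative eigenvalues on $\Omega$. If $f=\|A_-\|_F$, we require $Y$ to be negative definite.

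At $s=0$ the matrix $\chi$ is positive semi-definite. Its kernel consists of the vectors $(-Z^\top b,b)$, where $Z$ has columns $z_j$. Put $Q:=(I+ZZ^\top)^{-1/2}$. First-order perturbation of the zero eigenvalue gives, for fixed $(t,z,Y)$,

$$f\circ\chi=s\,\Phi(z,Y)+O(s^2),\qquad\Phi(z,Y):=f(QYQ).\tag{5.3}$$

The function $\Phi$ is smooth on $\Omega$, and

$$\operatorname{rank}D_Y^2\Phi\ge r^2.\tag{5.4}$$

Indeed, the Hessian of $\operatorname{tr}(\cdot)_-$ at a nonsingular diagonal matrix is the form

$$H\mapsto2\sum_{\lambda_i>0>\lambda_l}\frac{H_{il}^2}{\lambda_i-\lambda_l},$$

which has rank $r^2$ here. In the second case, the Hessian of the Frobenius norm has rank $r(2r+1)-1\ge r^2$.

*Step 2: orders of magnitude.* We use the correspondence between orderings of a real rational function field and ultrafilters of semialgebraic sets with nonempty interior. The germs of semialgebraic functions along such an ultrafilter form the real closure of the ordered field [3, Chapter 7].

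Choose an ordering of $\mathbb R(z,Y)$ whose ultrafilter contains $\Omega$, and let $\mathbb F_0$ be its real closure. Adjoin $t_1,\dots,t_r,s$ in this order, each as a positive infinitesimal over all that precedes it. Let $\mathbb F$ be the resulting field of germs.

By Puiseux's theorem, $\mathbb F$ embeds in the field of iterated Puiseux series over $\mathbb F_0$. Every nonzero germ is thus a formal sum of monomials $t_1^{\alpha_1}\cdots t_r^{\alpha_r}s^{\alpha_{r+1}}$, with rational exponents and coefficients in $\mathbb F_0$, and it has a largest monomial. We write $\lesssim$, $\ll$ and $\asymp$ to compare largest monomials, regarding $0$ as smaller than every monomial. In particular,

$$s\ll t_r\ll\dots\ll t_1\ll1,$$

and $0\le a\le b$ implies $a\lesssim b$.

We use three kinds of derivations:

- $T_j:=t_j\,\partial/\partial t_j$;
- $V_{j,p}$, the derivative in $z_j$ along $p\in\mathbb R^{2r}$;
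- $W_H$, the derivative in $Y$ along $H\in\mathbb S^{2r}$.

They act term by term on the series, because derivations extend uniquely to algebraic extensions in characteristic zero. Hence each of these derivations $\partial$ satisfies

$$\partial a\lesssim a\qquad(a\in\mathbb F).\tag{5.5}$$

Since $\chi$ is a submersion, the ultrafilter contains the preimage of an open subset of $E$ on which Lemma 5.1 holds for both $g$ and $h$. We pull back all functions by $\chi$ without changing notation. Index the terms for $g$ and $h$ together by $k$. There are at most $N$ of them. Put $\epsilon_k=1$ for the terms of $g$ and $\epsilon_k=-1$ for those of $h$.

*Step 3: each block serves at most one scale.* The finite convex function $\psi:=g+h$ is Lipschitz on bounded sets, so $D\psi\lesssim1$. Write $V=V_{j,p}$ and $W=W_H$. The formula for $\chi$ gives

$$V\psi\lesssim t_j,\qquad T_j\psi\lesssim t_j,\qquad W\psi\lesssim s.$$

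Also $V^2\chi=2t_j\,pp^\top$, and $\chi$ is affine in $t_j$ and in $Y$. Together with (5.5), this yields

$$\begin{aligned}D^2\psi(V\chi,V\chi)&=V^2\psi-D\psi(V^2\chi)\lesssim t_j,\\ D^2\psi(W\chi,W\chi)&=W^2\psi\lesssim s,\\ D^2\psi(T_j\chi,T_j\chi)&=(T_j-1)T_j\psi\ll t_j.\end{aligned}$$

The last relation is strict because $T_j-1$ annihilates the monomial $t_j$. All terms in (5.1) are nonnegative, so for every $k$

$$w_k(V_{j,p}u_k)^2\lesssim t_j,\qquad w_k(W_Hu_k)^2\lesssim s,\qquad w_k(T_ju_k)^2\ll t_j.\tag{5.6}$$

Let $I_j$ be the set of $k$ such that $w_k(V_{j,p}u_k)^2\asymp t_j$ for some $p$. We claim that $I_1,\dots,I_r$ are disjoint.

Take $k\in I_j$, and let $\nu$ be the exponent of the largest monomial of $w_k$. The series of $u_k$ contains a monomial whose exponent $\alpha$ makes $\nu+2\alpha$ the exponent of $t_j$. Suppose that $\alpha_i\ne0$ for some $j\le i\le r$. Then this monomial also occurs in $T_iu_k$, so

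$$w_k(T_iu_k)^2\gtrsim t_j\gtrsim t_i,$$

contrary to (5.6). Hence $\alpha_i=0$ for $j\le i\le r$. This gives $\nu_j=1$ and $\nu_i=0$ for $j<i\le r$. Thus $w_k$ determines $j$, which proves the claim.

*Step 4: each scale needs $r^2$ blocks.* Fix $j$. By (5.5), we have $Vv_k\lesssim1$ and $Wv_k\lesssim1$. By (5.6),

$$w_k(Vu_k)(Wu_k)\lesssim\sqrt{t_js}\ll t_j.$$

Formula (5.2) therefore gives

$$D^3f(W\chi,V\chi,V\chi)=\sum_{k\in I_j}\epsilon_k\,(W_Hv_k)\,w_k(V_{j,p}u_k)^2+o(t_j),\tag{5.7}$$

where $o(t_j)$ denotes a germ $\ll t_j$.

We compute the left-hand side in a second way. By (5.3), $f-s\Phi\ll s$ in $\mathbb F$, since $s$ is infinitesimal over the germs in all the other variables. Hence $WV^2f\lesssim s\ll t_j$. As $WV\chi=0$, the chain rule gives

$$\begin{aligned}D^3f(W\chi,V\chi,V\chi)&=WV^2f-D^2f(W\chi,V^2\chi)\\ &=-\frac{2t_j}{s}\,W_HW_{pp^\top}f+o(t_j)\\ &=-2t_j\,D_Y^2\Phi(H,pp^\top)+o(t_j).\end{aligned}$$

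Comparing the coefficient of $t_j$ with that in (5.7), we obtain

$$D_Y^2\Phi(H,pp^\top)=\sum_{k\in I_j}x_k(H)\,y_k(p)\quad\text{for all }H,p,$$

with $\mathbb F_0$-valued functions $x_k,y_k$. The matrices $pp^\top$ span $\mathbb S^{2r}$. Therefore $D_Y^2\Phi$ has rank at most $|I_j|$ over $\mathbb F_0$, and (5.4) gives $|I_j|\ge r^2$. By Step 3,

$$N\ge\sum_{j=1}^r|I_j|\ge r^3.\qquad\triangle$$

The two bounds have the following geometric form.

**Corollary 5.3 (virtual lifts of the operator norm ball).** *Let $K_n:=\{X\in\mathbb S^n\mid-I\preceq X\preceq I\}$. Let $v(n)$ be the least total size of nonempty compact representable sets $P_1,P_2$ with $K_n+P_1=P_2$. Then, for every $\beta>\omega$,*

$$\lfloor n/3\rfloor^3\le v(n)=O(n^{1+\beta}).$$

**Proof.** The support function of $K_n$ is $\operatorname{tr}|A|$. For linear $\phi$, the functions $g,h$ in Theorem 3.2 are finite and sublinear, so they are support functions of compact convex sets. Now apply Corollary 4.4, Theorem 5.2 and the remark after Proposition 2.2. △

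## 6 DC Programs with Positive Semi-Definite Constraints

Let $\Xi$ denote the feasible set of (1.1). A polyhedral geometric constraint can be included in $F$ as a diagonal block.

**Theorem 6.1 (reduction to blocks of order two).** *Assume that $\Xi$ is nonempty and bounded and that $\vartheta-\theta$ is Lipschitz on $\mathbb R^m$. There are functions $g,h$, represented over one strictly feasible system $B(x,w)\succeq0$ of size $O(n^{1+\beta})$, such that $g=h$ on $\Xi$ and the DC program*

$$\text{minimize }\ (\vartheta+g)(x)-(\theta+h)(x),\qquad x\in\mathbb R^m,\tag{6.1}$$

*has the same local minimizers, global minimizers and optimal value as* (1.1).

**Proof.** Let $\Pi$ be the orthogonal projection onto $\operatorname{aff}\Xi$, and take $x_0\in\operatorname{ri}\Xi$. Let $\gamma$ be the smallest positive eigenvalue of $F(x_0)$, with $\gamma=1$ if there is none. The kernel of $F(x_0)$ lies in that of $F(x)$ for all $x\in\Xi$, and hence for all $x\in\operatorname{aff}\Xi$.

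For $x\in\operatorname{aff}\Xi$, put $e:=\operatorname{tr}F(x)_-$. Then $x':=(\gamma x+ex_0)/(\gamma+e)$ belongs to $\Xi$, and $\|x-x'\|_2=(e/\gamma)\|x'-x_0\|_2$. Consequently, for every $x\in\mathbb R^m$,

$$\operatorname{dist}(x,\Xi)\le p(x):=\|x-\Pi x\|_1+\frac{\operatorname{diam}\Xi}{\gamma}\,\operatorname{tr}F(\Pi x)_-.$$

The function $p$ is convex and vanishes on $\Xi$.

Choose $\kappa$ larger than the Lipschitz constant of $f:=\vartheta-\theta$. Since $\Xi$ is bounded, $F_1,\dots,F_m$ are linearly independent, so $m\le n^2$. Theorems 3.2 and 4.2, applied with the input $(x-\Pi x,F(\Pi x))$, give $\kappa p=g-h$ over a strictly feasible system of the stated size.

Let $\hat x$ be the point of $\Xi$ nearest to $x$. Then $f(x)+\kappa p(x)\ge f(\hat x)$. So the optimal values agree, and local and global minimizers of (1.1) remain such for (6.1).

Conversely, let $x\notin\Xi$. By convexity, $p(x+t(\hat x-x))\le p(x)-t\|x-\hat x\|_2$ for $0<t\le1$. Thus $x$ is not a local minimizer of $f+\kappa p$. All local minimizers of (6.1) therefore lie in $\Xi$, where the two objectives coincide. △

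Write $g(x)=\min_w\{\ell(x,w)\mid B(x,w)\succeq0\}$. Under the assumptions of Theorem 6.1, the global solutions of (1.1) are the $x$-components of those of

$$\text{minimize }\ [\vartheta(x)+\ell(x,w)]-[\theta(x)+h(x)]\quad\text{subject to}\quad B(x,w)\succeq0.$$

This is again a program of the form (1.1), and its subtracted function involves only the original variables. It satisfies Slater's condition, and hence the Farkas–Minkowski condition of [7]. The necessary and sufficient conditions of [7, Theorem 8.1] thus apply to it, with multipliers made of $O(n^{1+\beta})$ blocks of order at most two. No qualification condition on $F$ is needed, for the classical reason that we passed to $\operatorname{aff}\Xi$ [4]. The new point is the order and the number of the blocks.

Our estimates count blocks and do not bound the coefficients of the conic programs, which may be very large. We also do not prove that the value function of an arbitrary semi-definite program has a DC representation of polynomial size. This question remains open here, as does the exact exponent in Corollary 5.3 if $\omega>2$.
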